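\documentclass[reqno,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\heta}{\hat{\eta}}
\newcommand{\hU}{\hat{U}}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diver}{div}

\begin{document}

\title[Wasserstein--Fisher bounds from one Metropolis step]{Bounding Wasserstein distance by Fisher distance: A proof by one Metropolis step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The error of an approximate Bayesian posterior can be controlled using only gradients of log densities.
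Huggins, Kasprzak, Campbell and Broderick showed that if one of two distributions is $\alpha$-strongly log-concave, then for $p=1,2$ their $p$-Wasserstein distance is at most $\alpha^{-1}$ times their Fisher distance of order $p$.
Existing proofs rest on Langevin diffusions, optimal transport maps, or logarithmic Sobolev inequalities.
We give a one-page proof that needs none of these.
A Metropolis step preserves both marginals of an optimal coupling, so it cannot lower the cost, and the leading term of this inequality gives the bound.
The proof keeps the sharp constant, covers every $p\in[1,\infty)$, and requires one derivative rather than two.
By a change of variables we also obtain the version of the theorem in which strong log-concavity holds only outside a ball.
\end{abstract}

\maketitle

\section{Introduction}

A Bayesian posterior is usually known only up to a normalizing constant, and in practice it is replaced by an approximation.
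The Wasserstein distance is a useful measure of the resulting error because it controls means and standard deviations, but it is hard to compute.
\citet{Huggins:2018} proposed bounding it by a Fisher distance, which compares gradients of log densities and so does not involve the normalizing constant.
Their main result (Theorem~5.2 of that paper) gives such a bound when one distribution is strongly log-concave, and it underlies their guarantees for the Laplace approximation and for coresets.
Their Theorem~5.3 asks for strong log-concavity only in the tails.

The known proofs depend on substantial theory.
For $p=1$, \citet{Huggins:2018} drive two Langevin diffusions with the same Brownian motion, building on work of \citet{Huggins:2017}, who used Stein's method.
For $p=2$ they appeal to \citet{Bolley:2012}, whose argument uses the Brenier map and its regularity.
The case $p=2$ also follows from the logarithmic Sobolev and Talagrand inequalities \citep{Bakry:1985,Otto:2000,Cordero:2002}.
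The simplest earlier argument we know of is the diffusion coupling, in the streamlined form that \citet{Khudiakova:2024} use for $p=\infty$.
Its central calculation is brief and adapts to every $p$.
However, one must first construct the diffusions, exclude explosion, and identify their stationary laws, and the theorem does not assume the Lipschitz gradients that the textbook results require.

In this note we replace the diffusions by a single accept--reject step, which uses one coin flip and one uniform random variable.
We first derive a necessary condition for a coupling to be optimal (Section~\ref{sec:metropolis}).
Strong convexity and H\"older's inequality then turn that condition into the Wasserstein bound (Section~\ref{sec:bounds}).
Appendices~\ref{app:lemma} and~\ref{app:main} contain the complete proof of the main theorem, whose only input beyond calculus and integration is Prokhorov's theorem.
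The other two appendices are needed only for the extension to distributions that are not log-concave.

\section{Preliminaries}
\label{sec:prelim}

Write $|\cdot|$ for the Euclidean norm on $\R^d$ and $e_1,\dots,e_d$ for the standard basis.
A coupling of two probability measures $\eta$ and $\heta$ on $\R^d$ is a random pair $(X,Y)$ with $X\sim\eta$ and $Y\sim\heta$.
For $1\le p<\infty$, the $p$-Wasserstein distance is
\[
\W_p(\eta,\heta)=\inf\,(\E|X-Y|^p)^{1/p},
\]
where the infimum runs over all couplings.
It is nondecreasing in $p$.
If $\eta$ and $\heta$ have Lebesgue densities $e^{-U}$ and $e^{-\hU}$, we call $U$ and $\hU$ their potentials.
The $(p,\nu)$-Fisher distance of \citet{Huggins:2018} is then
\[
d_{p,\nu}(\eta,\heta)=\Big(\int|\nabla U-\nabla\hU|^p\,\dee\nu\Big)^{1/p}.
\]
Both distances may be infinite.
A function $V$ on an open convex set is $\alpha$-strongly convex if $V(x)-\alpha|x|^2/2$ is convex.
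For differentiable $V$ this implies
\begin{equation}\label{eq:monotone}
\inner{x-y}{\nabla V(x)-\nabla V(y)}\ge\alpha|x-y|^2 .
\end{equation}

We use two standard consequences of Prokhorov's theorem \citep[Ch.~4]{Villani:2009}:
\begin{itemize}
\item[(P1)] The infimum defining $\W_p$ is attained.
\item[(P2)] If $\eta_n\to\eta$ and $\heta_n\to\heta$ weakly, then $\W_p(\eta,\heta)\le\liminf_n\W_p(\eta_n,\heta_n)$.
\end{itemize}
Both hold for the same reason.
A sequence of couplings with weakly convergent marginals is tight, so any subsequence has a weak limit point.
That limit couples the limiting marginals, and the integral of the nonnegative continuous function $|x-y|^p$ is lower semicontinuous under weak convergence.

\section{Optimal couplings and the Metropolis step}
\label{sec:metropolis}

Take a coupling $(X,Y)$ that is optimal for a cost depending only on $X-Y$.
Propose the same small move to both points, and let each accept or reject it by the rule of \citet{Metropolis:1953} for its own marginal.
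The outcome is again a coupling, so its cost is no smaller.
Letting the step size tend to zero gives the following inequality, which we prove in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:step}
Let $f$ and $g$ be Lipschitz probability densities on $\R^d$ that are positive and differentiable on an open ball $B$ and zero outside it.
Let $c:\R^d\to\R$ be continuously differentiable.
If $(X,Y)$ minimizes $\E\,c(X-Y)$ among couplings of $f$ and $g$, then
\begin{equation}\label{eq:step}
\E\,\inner{\nabla c(X-Y)}{\nabla\log f(X)-\nabla\log g(Y)}\ge0 .
\end{equation}
\end{lemma}

The inequality itself is known.
Written in terms of Kantorovich potentials, it is the linear case of the five gradients inequality of \citet{DePhilippis:2016}.
\citet{Caillet:2022} extended that inequality to nonquadratic costs using Alexandrov's theorem.
\citet{DiMarino:2023} give the argument closest to ours: they translate the optimal potentials in the dual problem, which requires Kantorovich duality, attainment of the dual optimum, and almost everywhere differentiability of the potentials.
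We perturb the coupling instead, and so we differentiate only the given functions $f$, $g$ and $c$.

The ingredients of our proof also have precedents.
Updating an optimal coupling without changing its marginals is the device behind classical uniqueness criteria for Gibbs measures \citep{Dobrushin:1970,Dobrushin:1985}.
Common random numbers are a standard way to couple Metropolis chains \citep[see][]{Papp:2022}.
The fact that a small Metropolis step drifts along the gradient of the log density is familiar from diffusion limits \citep{Gelfand:1991}.
We are not aware of an earlier proof of Eq.~\eqref{eq:step}, or of the theorems below, that combines these ideas.

\section{Wasserstein distance bounds via the Metropolis step}
\label{sec:bounds}

The first theorem contains \citet[Thm.~5.2]{Huggins:2018}, which is the case of twice continuously differentiable potentials and $p\in\{1,2\}$.

\begin{theorem}\label{thm:main}
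Let $\eta$ and $\heta$ be probability measures on $\R^d$ with continuously differentiable potentials $U$ and $\hU$.
If $\hU$ is $\alpha$-strongly convex for some $\alpha>0$, then
\begin{equation}\label{eq:main}
\W_p(\eta,\heta)\le\alpha^{-1}d_{p,\eta}(\eta,\heta)\qquad(1\le p<\infty).
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:main}, applies Lemma~\ref{lem:step} with $c(z)=|z|^p/p$ after multiplying both densities by the same log-concave cutoff.
The cutoff cancels from $\nabla U-\nabla\hU$ and only adds to the convexity of $\hU$.
This is why no growth or moment conditions are needed.

\begin{remark}
The constant is sharp for every $p$.
For two Gaussians with covariance $\alpha^{-1}I_d$, both sides of Eq.~\eqref{eq:main} equal the distance between the means \citep[cf.][Rmk.~3.3]{Huggins:2017}.
\end{remark}

\begin{remark}
If $\eta\ll\nu$, H\"older's inequality gives $d_{1,\eta}\le\|\dee\eta/\dee\nu\|_{L^2(\nu)}\,d_{2,\nu}$ and $d_{2,\eta}\le\|\dee\eta/\dee\nu\|_\infty^{1/2}\,d_{2,\nu}$.
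The bounds for a general weighting measure therefore follow exactly as in \citet[Cor.~5.6]{Huggins:2018}.
\end{remark}

\subsection{Strong convexity in the tails}

The next theorem contains \citet[Thm.~5.3]{Huggins:2018}.
It drops the additional integrability hypothesis made there for $p=1$, and its constant does not depend on $p$.

\begin{theorem}\label{thm:tails}
Let $\heta$ be a probability measure whose potential $\hU$ is twice continuously differentiable and satisfies $\nabla^2\hU(x)\succeq KI_d$ for $|x|\ge R$, where $K>0$ and $R\ge0$.
Then there is $\alpha=\alpha(\hU,R,K)>0$ such that Eq.~\eqref{eq:main} holds for every probability measure $\eta$ with a continuously differentiable potential.
\end{theorem}

\citet{Huggins:2018} obtain their version from the reflection coupling of \citet{Eberle:2016} when $p=1$ and from \citet{Bolley:2012} when $p=2$.
In Appendix~\ref{app:tails} we deduce it from Theorem~\ref{thm:main} by a change of variables that moves only a compact set.
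Transferring inequalities along Lipschitz maps is a standard technique \citep{Caffarelli:2000}, and \citet{Colombo:2015} obtain such maps for compactly supported perturbations from estimates for the Monge--Amp\`ere equation.
Since our map need not be optimal, the elementary construction of \citet{Moser:1965} is enough.

\section{Discussion}

The diffusion proof and the Metropolis proof exploit the same cancellation: a move shared by both points leaves their difference unchanged.
They differ in what is needed to justify it.
Invariance for a diffusion is a theorem about a process that must first be constructed, whereas invariance for a Metropolis step is the symmetry of $\min\{f(x),f(y)\}$.
Starting from an optimal coupling also removes the need to follow a process over time.

The simplification has two limits.
Our argument uses the densities themselves, so as written it does not treat diffusions whose drifts are not gradients, which \citet{Bolley:2012} and \citet{Huggins:2017} allow.
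Also, we have not optimized the constant in Theorem~\ref{thm:tails}, and it may grow with the dimension.
When a numerical value is needed in the nonconvex case, the estimates of \citet{Eberle:2016} are likely to be more useful.
Under strong convexity nothing is lost, since Theorem~\ref{thm:main} has the best possible constant.

\appendix

\section{Proof of Lemma~\ref{lem:step}}
\label{app:lemma}

Fix a coordinate $i$ and a step size $t\in(0,1]$.
For $x,y\in B$ and $\sigma=\pm1$, define the acceptance probabilities
\[
a_\sigma(x)=\min\Big\{1,\frac{f(x+\sigma te_i)}{f(x)}\Big\},\qquad
b_\sigma(y)=\min\Big\{1,\frac{g(y+\sigma te_i)}{g(y)}\Big\}.
\]
Now let $\sigma$ be a uniform random sign and let $S$ be uniform on $[0,1]$, independent of each other and of $(X,Y)$.
Set
\[
X'=X+\sigma te_i\,\mathbf 1\{S<a_\sigma(X)\},\qquad
Y'=Y+\sigma te_i\,\mathbf 1\{S<b_\sigma(Y)\}.
\]
The mass moved from $x$ to $x+te_i$ has density $\frac12\min\{f(x),f(x+te_i)\}$, and so does the mass moved from $x+te_i$ to $x$.
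Hence $X'$ has density $f$, and likewise $Y'$ has density $g$.

Write $Z=X-Y$ and $X'-Y'=Z+\Delta$.
If $L$ is a Lipschitz constant for both densities, then
\begin{equation}\label{eq:reject}
0\le1-a_{\pm1}(X)\le Lt/f(X),\qquad \E\{1/f(X)\}=\vol(B)<\infty,
\end{equation}
and the same holds for $b_{\pm1}$, $g$ and $Y$.
We have $|\Delta|\le t$, and $\Delta=0$ unless a proposal is rejected, so $\E|\Delta|\le2L\vol(B)\,t^2$.
Since $Z$ is bounded and $\nabla c$ is uniformly continuous on bounded sets, there are constants $\omega_t$, tending to $0$ with $t$, such that
\[
|c(Z+\Delta)-c(Z)-\inner{\nabla c(Z)}{\Delta}|\le\omega_t|\Delta| .
\]
Using the optimality of $(X,Y)$ and then averaging over $\sigma$ and $S$, we obtain
\begin{equation}\label{eq:expand}
\begin{aligned}
0&\le\frac{2}{t^2}\,\E\{c(Z+\Delta)-c(Z)\}
=\frac{2}{t^2}\,\E\,\inner{\nabla c(Z)}{\Delta}+o(1)\\
&=\E\Big[\partial_ic(Z)\Big\{\frac{a_{1}(X)-a_{-1}(X)}{t}-\frac{b_{1}(Y)-b_{-1}(Y)}{t}\Big\}\Big]+o(1).
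\end{aligned}
\end{equation}
For $x\in B$ and $u=\partial_i\log f(x)$, as $t\to0$,
\[
\frac{a_1(x)-a_{-1}(x)}{t}\longrightarrow\min(0,u)-\min(0,-u)=u .
\]
By Eq.~\eqref{eq:reject}, this quotient at $x=X$ is dominated by the integrable variable $L/f(X)$.
The same argument applies to $g$, and $\partial_ic(Z)$ is bounded.
Dominated convergence in Eq.~\eqref{eq:expand} therefore gives
\[
\E[\partial_ic(Z)\{\partial_i\log f(X)-\partial_i\log g(Y)\}]\ge0 .
\]
Summing over $i$ proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Put $D=\nabla\hU-\nabla U$ and $\chi_n(x)=\max(0,1-|x|^2/n^2)$.
Let $\eta_n$ and $\heta_n$ be the probability measures with densities $f\propto\chi_ne^{-U}$ and $g\propto\chi_ne^{-\hU}$.
These densities satisfy the hypotheses of Lemma~\ref{lem:step} with $B=\{|x|<n\}$.
On $B$ we have $\nabla\log f=\nabla\log g+D$, and $-\log g$ is $\alpha$-strongly convex because $-\log\chi_n$ is convex.
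Hence, by Eq.~\eqref{eq:monotone},
\begin{equation}\label{eq:pointwise}
\inner{x-y}{\nabla\log f(x)-\nabla\log g(y)}\le|x-y|\,|D(x)|-\alpha|x-y|^2\qquad(x,y\in B).
\end{equation}

Let $p>1$.
By (P1), choose a coupling $(X,Y)$ attaining $\W_p(\eta_n,\heta_n)$, and put $Z=X-Y$.
The cost $c(z)=|z|^p/p$ is continuously differentiable, with $\nabla c(z)=|z|^{p-2}z$ for $z\neq0$ and $\nabla c(0)=0$.
Lemma~\ref{lem:step}, Eq.~\eqref{eq:pointwise} and H\"older's inequality give
\[
\alpha\,\E|Z|^p\le\E\{|Z|^{p-1}|D(X)|\}\le(\E|Z|^p)^{1-1/p}\,\{\E|D(X)|^p\}^{1/p}.
\]
Since $Z$ is bounded and $\chi_n\le1$, it follows that
\begin{equation}\label{eq:truncated}
\alpha\,\W_p(\eta_n,\heta_n)\le\Big(\int|D|^p\,\dee\eta_n\Big)^{1/p}\le\Big(\int\chi_n\,\dee\eta\Big)^{-1/p}d_{p,\eta}(\eta,\heta).
\end{equation}
The first inequality extends to $p=1$ on letting $p\downarrow1$, because $\W_1\le\W_p$ and $D$ is bounded on $B$.
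The second holds for $p=1$ directly.

Finally, $\chi_n\uparrow1$, so $\int\chi_n\,\dee\eta\to1$, while $\eta_n\to\eta$ and $\heta_n\to\heta$ weakly.
Applying (P2) to Eq.~\eqref{eq:truncated} proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:tails}}
\label{app:tails}

We use the following change of variables, which is constructed in the next section.

\begin{lemma}\label{lem:map}
Under the hypotheses of Theorem~\ref{thm:tails}, there are a $(K/2)$-strongly convex $C^2$ function $V$ and a $C^1$ diffeomorphism $T$ of $\R^d$, equal to the identity outside a compact set, such that
\begin{equation}\label{eq:jacobian}
e^{-\hU\circ T}\det\nabla T=e^{-V}.
\end{equation}
\end{lemma}

The constant $\Lambda=\sup_x\|\nabla T(x)\|_{\mathrm{op}}$ is finite and depends on neither $U$ nor $p$.
Let $\xi$ and $\hat\xi$ be the images of $\eta$ and $\heta$ under $T^{-1}$.
By Eq.~\eqref{eq:jacobian}, their potentials are $V+(U-\hU)\circ T$ and $V$, both of which are continuously differentiable.
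Applying the $\Lambda$-Lipschitz map $T$ to both components of a coupling of $\xi$ and $\hat\xi$ gives a coupling of $\eta$ and $\heta$.
Using this fact, then Theorem~\ref{thm:main}, and then the chain rule, we get
\[
\W_p(\eta,\heta)\le\Lambda\,\W_p(\xi,\hat\xi)
\le\frac{2\Lambda}{K}\Big[\int\big|\nabla\{(U-\hU)\circ T\}\big|^p\,\dee\xi\Big]^{1/p}
\le\frac{2\Lambda^2}{K}\,d_{p,\eta}(\eta,\heta).
\]
So the theorem holds with $\alpha=K/(2\Lambda^2)$. \qed

\section{Proof of Lemma~\ref{lem:map}}

We first find a $(K/2)$-strongly convex $V$ that agrees with $\hU$ outside a compact set and satisfies $\int e^{-V}=1$.
Choose $A>0$ such that $\nabla^2\hU+AI_d\succeq KI_d$ on $\{|x|\le R\}$.
Choose a compactly supported $C^1$ function $m:[0,\infty)\to[0,\infty)$ that equals $Ar$ for $r\le R+1$ and then returns to zero slowly enough that $m'\ge-K/4$.
Define
\[
w(x)=-\int_{|x|}^\infty m(r)\,\dee r ;
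\]
a similar radial function appears in \citet[Sec.~4]{Colombo:2015}.
Then $w$ is $C^2$, compactly supported and nonpositive, and $w(0)<0$.
Its Hessian is $AI_d$ for $|x|\le R+1$, and elsewhere each eigenvalue equals $m'(|x|)$ or $m(|x|)/|x|$.
Hence $\nabla^2(\hU+w)\succeq(3K/4)I_d$ everywhere.

Fix $\varepsilon\in(0,1)$ with $\varepsilon\sup_x\|\nabla^2w(x)\|_{\mathrm{op}}\le K/4$, and let
\[
V_s(x)=\hU(x)+w(x)-\varepsilon s^2w(x/s)\qquad(s\ge1).
\]
Each $V_s$ is $(K/2)$-strongly convex and agrees with $\hU$ outside a compact set.
We have $V_s\ge\hU+w$, and $V_s\to\infty$ pointwise as $s\to\infty$.
By dominated convergence, $\int e^{-V_s}$ is continuous in $s$ and tends to $0$.
It is at least $1$ at $s=1$ because $V_1\le\hU$.
So it equals $1$ for some $s$, and we take $V=V_s$.

We now construct $T$ by the method of \citet{Moser:1965}.
The function $q_0=e^{-V}-e^{-\hU}$ is $C^1$, compactly supported, and has integral zero.
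Let $\rho$ be a smooth compactly supported probability density on $\R$, and for $i=1,\dots,d$ define
\begin{align*}
q_i(x)&=\rho(x_1)\cdots\rho(x_i)\int_{\R^i}q_0(y,x_{i+1},\dots,x_d)\,\dee y,\\
J_i(x)&=\int_{-\infty}^0(q_{i-1}-q_i)(x+re_i)\,\dee r .
\end{align*}
Each $q_{i-1}-q_i$ is $C^1$, is compactly supported, and integrates to zero along every line parallel to $e_i$.
So $J=(J_1,\dots,J_d)$ is a compactly supported $C^1$ vector field.
Since $q_d=0$, it satisfies $\diver J=q_0$.

For $t\in[0,1]$, set $g_t=(1-t)e^{-V}+te^{-\hU}>0$ and $v_t=J/g_t$, so that $\partial_tg_t+\diver(g_tv_t)=0$.
The field $v_t$ is $C^1$ in $(t,x)$ and vanishes outside the support of $J$.
Its flow $T_t$, with $T_0$ the identity, therefore consists of $C^1$ diffeomorphisms that fix every point outside that support.
By Liouville's formula for the Jacobian of a flow,
\[
\frac{\dee}{\dee t}\big\{(g_t\circ T_t)\det\nabla T_t\big\}
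=\big[\{\partial_tg_t+\diver(g_tv_t)\}\circ T_t\big]\det\nabla T_t=0 .
\]
Comparing $t=1$ with $t=0$ gives Eq.~\eqref{eq:jacobian} for $T=T_1$. \qed

\end{document}
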